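# Stability Limits of Robust Aggregation: Data Poisoning Catches Up with Byzantine Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust distributed gradient descent replaces averaging by a robust aggregation rule. For the rule SMEA, with $f$ of $n$ workers misbehaving, Boudou et al. (2025) showed that uniform stability degrades by a term of order $f/n$ under data poisoning, and by more under Byzantine failures. *How much of this cost can a better rule remove?* We answer this for smooth convex losses and all deterministic rules with order-optimal robustness. With $m$ samples per worker, step size $\gamma$ and smoothness $L$, we prove that under data poisoning: *(i)* some rule has stability of order $1/m$ initially, and amplifies it by only $1+O(\gamma Lf/n)$ per step; *(ii)* every rule suffers exponential amplification at this rate, until it reaches the optimal Byzantine level. The gap between the two threat models therefore closes after $\Theta\big(\frac{n}{f\gamma L}\ln(fm)\big)$ steps. The same mechanism forces every such rule to have generalization error of order at least $1/\sqrt m$, where averaging achieves $1/m$.

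## 1. Introduction

Gradient descent (GD) on a smooth convex loss never increases the distance between two trajectories. Replacing one of $nm$ training samples therefore has an effect of order $1/(nm)$ per step, which bounds the generalization error (Hardt et al., 2016). Distributed systems that must tolerate misbehaving workers give up averaging, and this argument is lost with it.

Boudou, Le Bars, Gupta and Bellet (2025) measured the damage for smallest maximum eigenvalue averaging (SMEA). The stability overhead is $\Theta(\frac f{n-f})$ under data poisoning, and $\Omega\big(\sqrt{f/(n-2f)}\big)$ under Byzantine failures when $f\ge n/3$. They asked whether a rule that preserves co-coercivity could improve the poisoning bound, and later proved that no robust rule does (Boudou et al., 2026a).

The size of the possible improvement is a separate question. The lower bound for SMEA exploits a discontinuity of that rule. A smoother rule might violate co-coercivity only slightly, and have an overhead that vanishes as $m$ grows. We show that this is possible for a limited number of steps, and we determine that number.

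**Summary of our contributions.** We construct a rule that improves on SMEA under both threat models. Our main result is a lower bound for *every* rule with order-optimal robustness, with no continuity or symmetry assumption (Theorem 3.4). It matches both the growth rate and the final level of our upper bounds; see Table 1. We then turn it into a lower bound on the generalization error (Theorem 4.1).

| Horizon $\tau=\frac fn\gamma LT$ | Byzantine failures | Data poisoning |
|---|---|---|
| $\tau\le1$ | $\Theta(f/n)$ | $\Omega(\frac1{nm})$ and $O(\frac{\sqrt f}{nm})$ |
| $\ln(2f)\le\tau\le c\ln(fm)$ | $\Theta(f/n)$ | $e^{\Theta(\tau)}/(nm)$ |
| $\tau\ge A\ln(fm)$ | $\Theta(f/n)$ | $\Theta(f/n)$ |

*Table 1. Uniform stability of the best rule after $T$ steps, divided by $\gamma C^2T$, up to constant factors. Losses are $C$-Lipschitz, $f/n$ is bounded away from $1/2$, and $c,A$ are constants.*

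## 2. Preliminaries

**Problem setting.** We use the model of Boudou et al. (2025). There are $n$ workers, of which $1\le f<n/2$ misbehave. We write $\alpha=f/n$. Each worker $i$ in the honest set $\mathcal H$ holds $m$ independent samples from its own distribution. Its population and empirical risks are $R_i$ and $\widehat R_i$, and their averages over $\mathcal H$ are $R_{\mathcal H}$ and $\widehat R_{\mathcal H}$.

Every loss $\ell(\cdot;z)$ is convex, $C$-Lipschitz and $L$-smooth on $\mathbb R^d$. The server runs
$$\theta_0=0,\qquad \theta_{t+1}=\theta_t-\gamma F\big(g_t^{(1)},\dots,g_t^{(n)}\big),\qquad 0<\gamma\le1/L,$$
and outputs $\theta_T$. Honest workers send $g_t^{(i)}=\nabla\widehat R_i(\theta_t)$.

**Threat models.** Under *Byzantine failures*, the other workers see all honest messages and send any vectors. Under *data poisoning*, they follow the protocol on datasets fixed in advance. The second model is a special case of the first.

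**Robust aggregation.** For a tuple $g=(g_1,\dots,g_n)$ and $S\subseteq[n]$, let $\bar g_S$ and $\Sigma_S$ be the mean and covariance of $(g_i)_{i\in S}$, and let $\bar g=\bar g_{[n]}$. A rule $F:(\mathbb R^d)^n\to\mathbb R^d$ is *$(f,\kappa)$-robust* if
$$\|F(g)-\bar g_S\|^2\le\kappa\|\Sigma_S\|_{\rm sp}\qquad\text{for all }g\text{ and all }|S|=n-f.$$
The best possible order of $\kappa$ is $f/n$ (Allouah et al., 2023a,b). For $K\ge1$, let $\mathcal R_K$ be the set of $(f,K\alpha)$-robust rules. If $f\le n/(2+\nu)$, then SMEA belongs to $\mathcal R_K$ for a $K$ depending only on $\nu$.

**Stability.** Two honest datasets are *neighboring* if they differ in one sample. Let $\theta_T,\theta_T'$ be the corresponding outputs. We define $\varepsilon^{\rm pois}(F)$ as the supremum of $\ell(\theta_T;z)-\ell(\theta'_T;z)$ over losses, honest sets, neighboring datasets, poisoned datasets and points $z$. The poisoned datasets are the same in both runs. We define $\varepsilon^{\rm byz}(F)$ likewise, with a common Byzantine strategy. Each quantity bounds the expected generalization error in its threat model (Boudou et al., 2025, Section 2).

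## 3. Optimal (In)stability of Robust Aggregation

We first fix the optimal stability under Byzantine failures, which serves as a benchmark, and then turn to data poisoning. All upper bounds use the following rule, which does not depend on $C$, $L$ or $T$. Full proofs are in the appendix.

**Lemma 3.1.** *Let $\kappa_\star=\frac{4f}{n-2f}$. In every dimension there is an $(f,\kappa_\star)$-robust rule $F^\star$ such that, for all tuples $g,h$ and all $|S|=n-f$,*
$$\|F^\star(g)-\bar g_S\|\le\frac{4f}{n-f}\max_{i\in S}\|g_i\|,\tag{1}$$
$$\|F^\star(g+h)-F^\star(g)-\bar h\|^2\le\frac{\kappa_\star}n\sum_{i=1}^n\|h_i\|^2.\tag{2}$$

### 3.1 The Case of Byzantine Failures

Given Lemma 3.1, the benchmark is elementary.

**Proposition 3.2.** *We have $\varepsilon^{\rm byz}(F^\star)\le10\gamma C^2T\frac f{n-f}$. Every $(f,\kappa)$-robust rule $F$ has $\varepsilon^{\rm byz}(F)\ge\frac12\gamma C^2T\frac fn$.*

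### 3.2 The Case of Data Poisoning

**Upper bounds.** Poisoned gradients are still co-coercive. Together with (2), this makes the update almost nonexpansive.

**Theorem 3.3.** *For every $T\ge1$,*
$$\varepsilon^{\rm pois}(F^\star)\le2\gamma C^2T\,\frac{1+\sqrt{n\kappa_\star}}{nm}\,\exp\Big(\frac{\kappa_\star\gamma LT}2\Big).$$

For $f/n$ bounded away from $1/2$ and $\gamma LT\le n/f$, this is smaller than the stability of SMEA by a factor of order $m\sqrt f$.

**Lower bounds.** No rule in $\mathcal R_K$ avoids the exponential factor.

**Theorem 3.4.** *For every $K\ge1$ there is $c>0$ such that, for all $n,f,m,T,\gamma$ as above, all $d\ge3$ and all $F\in\mathcal R_K$,*
$$\varepsilon^{\rm pois}(F)\ge c\,\gamma C^2T\,\min\Big\{\frac fn,\ \frac1{nm}\exp\Big(c\,\frac fn\,\gamma LT\Big)\Big\}.$$

*Proof sketch.* The proof has three parts.

*(i)* A robust rule ignores $f$ dissenting inputs but follows a unanimous change. A telescoping identity on a binary tree turns these two facts into a *reversal*: some inputs move forward along a direction $u$, the others stay fixed, and the output moves backward by $\Omega(f/n)$.

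*(ii)* If two iterates differ along $u$, convex losses can present them with the two sides of a reversal, which pushes them apart. The rule may have different reversals at different scales. Between pushes we therefore rotate the difference by unanimous steps, on which the rule has no freedom.

*(iii)* One coordinate serves as a clock, and lets us glue all these stages into one smooth convex loss per worker. ∎

The construction lives in $\mathbb R^3$, where the trace of a covariance is at most three times its spectral norm. It thus also covers rules that are robust in the weaker trace sense with coefficient $O(f/n)$, such as the coordinate-wise trimmed mean (Allouah et al., 2023a). Moreover, any $f$ workers whose data do not change can be declared the poisoned ones. The instability is caused by the defense and needs no attacker.

**The gap with Byzantine bounds is transient.**

**Corollary 3.5.** *Let $\nu>0$, $K\ge4+8/\nu$, $f\le n/(2+\nu)$ and $d\ge3$. Let*
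$$\Gamma=\frac{\inf_{F\in\mathcal R_K}\varepsilon^{\rm byz}(F)}{\inf_{F\in\mathcal R_K}\varepsilon^{\rm pois}(F)}.$$
*There are $c,A>0$, depending only on $K$, such that:*

*(i) if $\gamma LT\le c\frac nf\ln(fm)$, then $\Gamma\ge c\,(fm)^{1/4}$;*

*(ii) if $\gamma LT\ge A\frac nf\ln(fm)$, then $1\le\Gamma\le A$.*

*Proof.* Here $\kappa_\star\le K\alpha$, so $F^\star\in\mathcal R_K$. By Proposition 3.2 the numerator is $\Theta(\gamma C^2T\alpha)$. In case (i), choose $c$ so that the exponential in Theorem 3.3 is at most $(fm)^{1/4}$, and use $m\sqrt f\ge\sqrt{fm}$. In case (ii), choose $A$ so that the minimum in Theorem 3.4 equals $f/n$. ∎

Beyond this horizon, the poisoning upper bound that Boudou et al. (2025) proved for SMEA is optimal over all of $\mathcal R_K$.

## 4. Generalization Error

An unstable algorithm can still generalize well, so the generalization error needs its own lower bound. For plain averaging over $n$ honest workers it is at most $2\gamma C^2T/(nm)$. By Theorem 3.3, $F^\star$ keeps the rate $1/m$ over short horizons. Over longer ones, every rule in $\mathcal R_K$ loses it.

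**Theorem 4.1.** *For every $K\ge1$ there are $c,A>0$ with the following property. Let $d\ge3$, $F\in\mathcal R_K$,*
$$m\ge A\,\frac{n(f+\ln n)}{f^2},\qquad \gamma LT\ge A\,\frac nf\ln m.$$
*Then there are a loss, honest distributions and fixed poisoned datasets such that*
$$\mathbb E\big[R_{\mathcal H}(\theta_T)-\widehat R_{\mathcal H}(\theta_T)\big]\ge c\,\gamma C^2T\,\frac fn\cdot\frac1{\sqrt{(f+\ln n)\,nm}}.$$

When $f$ is a constant fraction of $n$, this is $\Omega\big(\gamma C^2T/(n\sqrt m)\big)$, a factor $\sqrt m$ above the guarantee for averaging. The proof feeds a sampling fluctuation of order $1/\sqrt m$ into the construction of Theorem 3.4. The rule amplifies it into a large displacement that is correlated with the training sample.

## 5. Related Work

The stability lower bounds of Boudou et al. (2025), and their extension to local privacy (Boudou et al., 2026b), concern SMEA. The closest work on general rules is Boudou et al. (2026a). They prove that for $d\ge2$ only positively affine rules preserve monotonicity or co-coercivity, and deduce that non-affine rules pay an additional stability penalty. They also bound the monotonicity defect of a Lipschitz rule by its Lipschitz constant times $L$. Our Lemma B.1 is a quantitative form, for robust rules, of the reversal in their proof. To our knowledge, the optimal growth rate, its persistence along a trajectory up to the level $f/n$, and Theorem 4.1 are new.

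Attia and Koren (2021) proved exponential instability for Nesterov's method on smooth convex losses, also by a construction in stages. Steering GD with maxima of affine functions is familiar from Bassily et al. (2020), Amir et al. (2021) and Livni (2024). In those works the update is known explicitly, whereas ours is known only through the robustness inequality.

Our rule combines the resilience notion of Steinhardt et al. (2018) with Kirszbraun's theorem. Lipschitz extension is an established way to reduce sensitivity in differential privacy (Kasiviswanathan et al., 2013). The last step of Theorem 4.1 uses the differentiation identity behind Russo's formula and fingerprinting arguments (Bun et al., 2017).

## 6. Conclusion

A well-chosen rule postpones the instability of robust GD under data poisoning for $\Theta\big(\frac n{f\gamma L}\ln(fm)\big)$ steps. No rule with order-optimal robustness postpones it longer.

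**Practical implications.** Boudou et al. (2025) propose verifying updates cryptographically, so as to reduce Byzantine failures to data poisoning. Once the rule is chosen optimally, this improves the order of worst-case stability only if training stops early.

**Future work.** Our lower bounds concern full-batch GD with deterministic, memoryless rules. The hard losses depend on the rule and the horizon, and the constants are not optimized. We leave open the factor $\sqrt f$ at short horizons, the optimal dependence of Theorem 4.1 on $n$ and $f$, and the existence of an efficiently computable rule satisfying Lemma 3.1.

## Organization of the appendix

Appendix A proves Lemma 3.1, Proposition 3.2 and Theorem 3.3. Appendix B proves Theorem 3.4, and Appendix C proves Theorem 4.1.

## A. Deferred Proofs of the Upper Bounds and the Byzantine Benchmark

### A.1 Proof of Lemma 3.1

We use Kirszbraun's theorem: a Lipschitz map from any subset of a real Hilbert space to another real Hilbert space extends to the whole space with the same constant (Kirszbraun, 1934; Valentine, 1945).

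For $\emptyset\ne I\subseteq S$, we have $\bar g_I-\bar g_S=\sum_{i\in S}\big(\frac{\mathbf 1_{i\in I}}{|I|}-\frac1{|S|}\big)(g_i-\bar g_S)$. Cauchy–Schwarz in each direction gives
$$\|\bar g_I-\bar g_S\|^2\le\frac{|S|-|I|}{|I|}\|\Sigma_S\|_{\rm sp}.\tag{3}$$
Let $\beta=\sqrt{f/(n-2f)}$. For $|S|=n-f$, let
$$\rho_S(g)=\max\{\|\bar g_I-\bar g_S\|:\ I\subseteq S,\ |I|\ge n-2f\}.$$
From (3), and from $\bar g_S-\bar g_I=\frac{|S\setminus I|}{|S|}(\bar g_{S\setminus I}-\bar g_I)$ for $I\ne S$, we get
$$\rho_S(g)\le\min\Big\{\beta\|\Sigma_S\|_{\rm sp}^{1/2},\ \frac{2f}{n-f}\max_{i\in S}\|g_i\|\Big\}.\tag{4}$$

Let $\mathcal E$ be a Hilbert space with one orthonormal basis vector $e_{g,S}$ for each pair $(g,S)$. On a subset of $\mathbb R^{nd}\oplus\mathcal E$, prescribe
$$G\big(\beta g/\sqrt n,\ \rho_S(g)e_{g,S}\big)=\bar g_S-\bar g.$$
Take distinct pairs $(g,S)$ and $(g',S')$. Put $h=g-g'$ and $I=S\cap S'$, so $|I|\ge n-2f$. By (3) applied to $h$ and $I\subseteq[n]$, the two prescribed values differ by at most
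$$\rho_S(g)+\|\bar h_I-\bar h\|+\rho_{S'}(g')\le\rho_S(g)+\frac{\sqrt2\,\beta\|h\|}{\sqrt n}+\rho_{S'}(g')\le2\Big(\rho_S(g)^2+\frac{\beta^2\|h\|^2}n+\rho_{S'}(g')^2\Big)^{1/2}.$$
The right side is twice the distance between the two arguments. So $G$ is well defined and 2-Lipschitz. Extend it, and set
$$F^\star(g)=\bar g+G(\beta g/\sqrt n,\,0).$$
Since $\kappa_\star=4\beta^2$, the Lipschitz property gives (2). It also gives $\|F^\star(g)-\bar g_S\|\le2\rho_S(g)$. By (4), this yields robustness and (1). ∎

### A.2 Proof of Proposition 3.2

*Upper bound.* The gradient step of $\widehat R_{\mathcal H}$ is nonexpansive. Changing one sample perturbs it by at most $\frac{2\gamma C}{(n-f)m}$. By (1), each run deviates from its honest gradient step by at most $\frac{4\gamma Cf}{n-f}$. The distance between the runs thus grows by at most $\frac{10\gamma Cf}{n-f}$ per step. Sum over the steps and multiply by $C$.

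*Lower bound.* Use $\ell(\theta;z)=\langle z,\theta\rangle$ with $\|z\|\le C$, and fix a unit vector $u$. Split the workers into $\lceil n/f\rceil\le2/\alpha$ blocks of size at most $f$. Switch the inputs from $-Cu$ to $Cu$, one block at a time. The output goes from $-Cu$ to $Cu$, so two consecutive tuples satisfy $\|F(g)-F(g')\|\ge C\alpha$.

Choose a Byzantine set containing the switched block, and give each honest worker $m$ copies of $g_i$. In the neighboring dataset, replace one sample by $0$. This visibly changes an honest message. Let $g''$ consist of the new honest messages, with zeros elsewhere. One of $F(g),F(g')$ is at distance at least $C\alpha/2$ from $F(g'')$. The Byzantine workers produce that tuple in the first run, and $g''$ in the second. Then $\|\theta_T-\theta_T'\|\ge\gamma TC\alpha/2$, and we take $z$ of norm $C$ along this difference. ∎

### A.3 Proof of Theorem 3.3

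Let $\widehat R_1,\dots,\widehat R_n$ be the local risks of the first run, including the poisoned ones. Put
$$\delta=\theta_t'-\theta_t,\qquad h_i=\nabla\widehat R_i(\theta_t')-\nabla\widehat R_i(\theta_t),\qquad q^2=\frac1n\sum_i\|h_i\|^2.$$
Co-coercivity gives $\langle\bar h,\delta\rangle\ge q^2/L$. Since $\|\bar h\|\le q$ and $\gamma\le1/L$, we get $\|\delta-\gamma\bar h\|^2\le\|\delta\|^2-\gamma q^2/L$.

Suppose both points are updated with the data of the first run. If $\delta=0$ they stay equal. Otherwise, by (2), their new distance is at most
$$\|\delta\|-\frac{\gamma q^2}{2L\|\delta\|}+\gamma\sqrt{\kappa_\star}\,q\le\Big(1+\frac{\kappa_\star\gamma L}2\Big)\|\delta\|.$$
The differing sample changes one input by at most $2C/m$. By (2), it changes the output by at most $2C(1+\sqrt{n\kappa_\star})/(nm)$. Solving the recursion and multiplying by $C$ gives the claim. ∎

## B. Deferred Proof of Theorem 3.4

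### B.1 Conventions

Fix $F\in\mathcal R_K$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide positive constants that depend only on $K$.

**Normalization.** Our losses depend on three coordinates, and projecting $F$ onto them preserves robustness. So we take $d=3$ and write $\theta=(x,y)\in\mathbb R\times\mathbb R^2$.

It suffices to build 2-Lipschitz, 3-smooth losses $\tilde\ell$ for step sizes at most $1$. Indeed, let $C'=C/2$ and $L'=L/3$, and use the loss $\frac{C'^2}{L'}\tilde\ell(\frac{L'}{C'}\theta)$. The rescaled iterates follow GD on $\tilde\ell$, with step $\tilde\gamma=\gamma L/3$ and rule $F(C'\,\cdot)/C'\in\mathcal R_K$. A loss difference $\tilde\gamma T$ corresponds to $\gamma C^2T/4$. From now on we drop the tildes and assume $\gamma\le1$.

**The clock.** Let $B=1+\sqrt K$ and $\lambda=1/(1000B)$. Robustness gives
$$\|F(g)-v\|\le B\max_i\|g_i-v\|\qquad\text{for every vector }v.\tag{5}$$
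Suppose each local loss is $-x$ plus a $5\lambda$-Lipschitz function. Then the output of $F$ is within $1/200$ of $(-1,0)$, so
$$\gamma/2\le x_{t+1}-x_t\le2\gamma,\qquad\|y_{t+1}-y_t\|\le(x_{t+1}-x_t)/100.\tag{6}$$

**Smoothing.** For a convex Lipschitz function $P$, let $P^\circ(\theta)=\min_{\theta'}\{P(\theta')+\frac12\|\theta'-\theta\|^2\}$ be its Moreau envelope. It is convex and 1-smooth, and $\nabla P^\circ(\theta)=v$ if and only if $v\in\partial P(\theta-v)$ (Bauschke and Combettes, 2011). We use two consequences; the first follows from monotonicity of $\partial P$.

- **(M1)** $\|\nabla P^\circ(\theta)\|\le\|v\|$ for every $v\in\partial P(\theta)$.
- **(M2)** If $P$ is affine with gradient $v$ on a ball around $\theta$ of radius greater than $\|v\|$, then $\nabla P^\circ(\theta)=v$ and $P^\circ(\theta)=P(\theta)-\|v\|^2/2$.

### B.2 A quantitative reversal

For $f<N\le n$, let $\mathcal T_N$ be the set of tuples in $(\mathbb R^2)^n$ that vanish outside $[N]$ and whose entries have norm at most $10$. We write $u\mathbf 1_I$ for the tuple equal to $u$ on $I$ and to $0$ elsewhere.

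**Lemma B.1.** *Let $\Phi:\mathcal T_N\to\mathbb R^2$ vanish on tuples with at most $f$ nonzero entries. Suppose that $\langle\Phi(u_0\mathbf 1_{[N]}),u_0\rangle\ge\frac N{4n}$ for some unit vector $u_0$. Then there are a unit vector $u$, a number $\epsilon\in[\sqrt{f/(2N)},1]$ and tuples $g^\pm\in\mathcal T_N$ such that:*

*(i) for every $i$, either $g_i^+=g_i^-$ or $\langle g_i^+-g_i^-,u\rangle=\epsilon$;*

*(ii) $\langle\Phi(g^+)-\Phi(g^-),u\rangle\le-\alpha/(28\epsilon)$.*

*Proof.* Let $J=\lceil\log_2(N/f)\rceil$, and $\epsilon_j=2^{(j-J)/2}$ for $0\le j\le J$. Then $2^J<2N/f$ and $\sum_j\epsilon_j<3.5$. Let $\mu_0=1+\epsilon_0$ and $\mu_{j+1}=\mu_j+2\epsilon_{j+1}$, so that $\mu_j<8$.

Halve $[N]$ recursively, as evenly as possible, to get a binary tree of depth $J$. Node $\nu$ carries a set $I_\nu$, of size at most $f$ if $\nu$ is a leaf. It also carries a unit vector $u_\nu$. The root has $u_0$, and the children $\nu_\pm$ of $\nu$ have
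$$u_{\nu_\pm}=\tfrac12u_\nu\pm\tfrac{\sqrt3}2u_\nu^\perp,\qquad\text{so that}\qquad u_{\nu_+}+u_{\nu_-}=u_\nu.$$
Define $g^\nu\in\mathcal T_N$, supported on $I_\nu$, as follows. At a leaf, $g^\nu=\mu_Ju_\nu\mathbf 1_{I_\nu}$. At an internal node of depth $j$,
$$g_i^\nu=\mu_ju_\nu\pm\tfrac{\mu_{j+1}}{\sqrt3}u_\nu^\perp\qquad\text{for }i\in I_{\nu_\pm}.$$
Let $\hat g^\nu$ be the tuple of the parent of $\nu$, or $u_0\mathbf 1_{[N]}$ if $\nu$ is the root.

For a node $\nu$ of depth $j$, the pair $(g^+,g^-)=(g^\nu,\hat g^\nu)$ satisfies (i) with $u=u_\nu$ and $\epsilon=\epsilon_j$. At the root, this is because $\mu_0-1=\epsilon_0$. At any other node, the $u_\nu$-component goes from $\mu_j-\epsilon_j$ to $\mu_j$ on $I_\nu$, and from $-\epsilon_j$ to $0$ on the sibling's set. All other entries vanish in both tuples.

In the following sum over all nodes, the terms $\Phi(g^\nu)$ cancel for internal nodes and vanish for leaves:
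$$\sum_\nu\langle\Phi(\hat g^\nu)-\Phi(g^\nu),u_\nu\rangle=\langle\Phi(u_0\mathbf 1_{[N]}),u_0\rangle\ge\frac N{4n}.$$
If (ii) failed at every node, the sum would be less than
$$\frac\alpha{28}\sum_{j=0}^J\frac{2^j}{\epsilon_j}=\frac\alpha{28}\,2^J\sum_{j=0}^J\epsilon_j<\frac N{4n},$$
a contradiction. ∎

### B.3 An amplifier

**Lemma B.2.** *There are $\eta\in(0,1)$ and $A_0\ge1$, depending only on $K$, with the following property. Let $s_1\in\mathbb R$. Let $a^\pm\in\mathbb R^2$ have midpoint $a$ and distance $\delta_0>0$, and let $\delta_1>\delta_0$. Then there are convex, $\lambda$-Lipschitz, 1-smooth functions $U_1,\dots,U_n$, points $b^\pm\in\mathbb R^2$ and a number $s_{\rm end}$ with*
$$\delta_1\le\|b^+-b^-\|\le2\delta_1,\qquad s_{\rm end}\le s_1+\frac{A_0}\alpha\Big(1+\ln\frac{\delta_1}{\delta_0}+\delta_1\Big),$$
*such that:*

*(i) $\nabla U_i(x,y)=0$ whenever $x+20\|y-a\|\le s_1$.*

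*(ii) Run GD with rule $F$ and local losses $-x+U_i$, from a point with $x\le s_1$ and $\|y-a^\pm\|\le\eta\delta_0$. Then $\|y_t-b^\pm\|\le\delta_1/10$ whenever $x_t\ge s_{\rm end}$.*

*(iii) If $x\ge s_{\rm end}$ and $\|y-b^-\|\le3\delta_1$, the gradients $\nabla U_i(x,y)$ are all equal and have zero $y$-component.*

*Proof.* Translate $y$ so that $a=0$. Let $\zeta\in(0,1)$ be a small constant depending only on $K$, which is fixed last. **No hidden constant in this proof depends on $\zeta$.**

**Step 1: slopes.** Let $v\in[\frac12,1]$ and $0<\sigma\le\zeta$. For a tuple $g\in(\mathbb R^2)^n$ with entries of norm at most $10$, write
$$F\big((-v,\sigma g_i)_{i\in[n]}\big)=(F_x,F_y),\qquad\Phi_{v,\sigma}(g)=-\frac{vF_y}{\sigma F_x}.$$
By (5), $-v/F_x\in[\frac12,2]$ for small $\zeta$. A GD step with these inputs satisfies exactly
$$y_{t+1}-y_t=-\frac\sigma v\,\Phi_{v,\sigma}(g)\,(x_{t+1}-x_t).\tag{7}$$
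By robustness, $\Phi_{v,\sigma}(g)=w$ whenever $n-f$ entries of $g$ equal $w$.

Let $N=\lceil4Kf\rceil$ if this is at most $n-f$, and $N=n$ otherwise. Then $f<N\le6Kf$. For $g\in\mathcal T_N$, robustness with $S=[n-f]$ gives
$$\|\Phi_{v,\sigma}(g)\|\le2\Big(\frac{20N}n+10\sqrt{\frac{2K\alpha N}n}\Big)\le320K\alpha.\tag{8}$$
Moreover, $\langle\Phi_{v,\sigma}(u_0\mathbf 1_{[N]}),u_0\rangle\ge N/(4n)$ for every unit $u_0$. If $N=n$, the left side is $1$. Otherwise $q=N/(n-f)\ge4K\alpha$, and robustness gives $\langle F_y,u_0\rangle/\sigma\ge q-\sqrt{K\alpha q}\ge q/2$. Hence Lemma B.1 applies to every $\Phi_{v,\sigma}$, with $\epsilon\gtrsim1$.

**Step 2: two ideal curves.** We build continuous piecewise affine curves $Y^\pm:\mathbb R\to\mathbb R^2$, equal to $a^\pm$ for $x\le s_1$. Write $\Delta=Y^+-Y^-$.

*Stage* $k\ge1$ is an interval $[s_k,s_{k+1})$. It has a scale $r_k$, two tuples $g^{k,\pm}$, and parameters
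$$\sigma_k=\zeta\min\big\{r_k,\sqrt{r_k/\delta_1}\big\},\qquad v_k=1-\sum_{j=1}^k\sigma_j.$$
On it, $Y^\pm$ has slope $-\frac{\sigma_k}{v_k}\Phi_{v_k,\sigma_k}(g^{k,\pm})$. Let $p_k$ be the midpoint of $Y^+(s_k)$ and $Y^-(s_k)$.

Stages are grouped into *rounds* of $Q+1$ stages, where $Q=\lceil10^8K\rceil$. The scale $r_k$ is the value of $\|\Delta\|$ at the start of the round. So all the $\sigma_k$ and $v_k$ of a round are known when it starts. At that moment, apply Lemma B.1 to the map $\Phi_{v_k,\sigma_k}$ of the round's last stage, and obtain $u,\epsilon,g^\pm$.

*The first $Q$ stages rotate.* Let $Q\vartheta\in[-\pi,\pi]$ be the angle from $\Delta$ to $u$, and let $\beta=(\pi/Q)^2$. Each stage takes its initial difference $\Delta_0$ to $\Delta_1=(1-\beta)\operatorname{Rot}_\vartheta\Delta_0$. To achieve this, let $w$ be the unit vector along $\Delta_0-\Delta_1$. Set $g_i^{k,\pm}=\pm w$ for all $i$, and give the stage length $v_k\|\Delta_0-\Delta_1\|/(2\sigma_k)$.

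The midpoint does not move, and $\beta\|\Delta_0\|\le\|\Delta_0-\Delta_1\|\le2\|\Delta_0\|$. Since $\cos\vartheta\ge1-\beta/2$, we have $\langle\Delta_0-\Delta_1,\Delta_1\rangle\ge\beta\|\Delta_0\|^2/4$. Throughout the stage, therefore,
$$\pm\langle g_i^{k,+}-g_i^{k,-},\,Y^\pm-p_k\rangle=\langle w,\Delta\rangle\ge\langle w,\Delta_1\rangle\ge\beta\|\Delta_0\|/8.$$
After these stages $\Delta=\rho u$, where $(1-10^{-7}/K)r_k\le\rho\le r_k$.

*The last stage pushes.* Set $g^{k,\pm}=g^\pm$, and give the stage length $\frac{v_k}{\sigma_k}\cdot\frac{\epsilon\rho}{25600K\alpha}$. By (8), each curve moves by at most $\epsilon\rho/80$. If $g_i^+\ne g_i^-$, then throughout the stage
$$\pm\langle g_i^+-g_i^-,\,Y^\pm-p_k\rangle\ge\frac{\epsilon\rho}2-20\cdot\frac{\epsilon\rho}{80}=\frac{\epsilon\rho}4.$$
By Lemma B.1(ii), $\langle\Delta,u\rangle$ increases by at least $\rho/(28\cdot25600K)\ge10^{-6}\rho/K$.

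Each round thus multiplies $\|\Delta\|$ by a factor in $[1+10^{-7}/K,\,2]$. Stop after the first round that ends with $\|\Delta\|\ge\delta_1$, and let $M$ be the number of stages. Then $r_M<\delta_1\le2r_M$. Put $b^\pm=Y^\pm(s_{M+1})$, and keep the curves constant afterwards.

Add stage $0=(-\infty,s_1)$ and stage $M+1=[s_{M+1},\infty)$, with $s_0=-\infty$ and $s_{M+2}=\infty$. Both have zero tuples, and the same $r_k,\sigma_k$ as their neighbor. Put $v_0=1$ and $p_0=0$, and define $v_{M+1},p_{M+1}$ as above. The construction and the geometric growth of the scales give the following.

- **(P1)** The sequences $r_k$ and $\sigma_k$ are nondecreasing and at most double at each stage. Also $\sum_{j\le k}r_j\lesssim r_k$ and $\sum_{j\le k}\sigma_j\lesssim\sigma_k\le\zeta\min\{1,r_k\}$.
- **(P2)** For $1\le k\le M$, we have $r_k/\sigma_k\lesssim s_{k+1}-s_k\lesssim r_k/(\alpha\sigma_k)$.
- **(P3)** On stage $k$, $\|p_k\|+\|Y^\pm\|\lesssim r_k$, and both curves have slope $O(\sigma_k)$.
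- **(P4)** There is $c_0\in(0,\frac1{10}]$, depending only on $K$ and not on $\zeta$, such that on stage $k$, whenever $g_i^{k,+}\ne g_i^{k,-}$,
$$\pm\langle g_i^{k,+}-g_i^{k,-},\,Y^\pm-p_k\rangle\ge40c_0r_k.$$

For a given round, (P1) uses only the growth of earlier rounds. So for small $\zeta$ it justifies, by induction, the condition $v_k\ge\frac12$ of Step 1. Since $r_k/\sigma_k=\zeta^{-1}\max\{1,\sqrt{r_k\delta_1}\}$, summing (P2) gives
$$s_{M+1}-s_1\lesssim\frac1{\alpha\zeta}\Big(1+\ln\frac{\delta_1}{\delta_0}+\delta_1\Big).\tag{9}$$

**Step 3: convex losses.** For $0\le k\le M+1$, define
$$P_{i,k}(x,y)=\sum_{j=1}^k\sigma_j(x-s_j)+\sigma_k\max_\pm\langle g_i^{k,\pm},y-p_k\rangle,\qquad P_i=\max_kP_{i,k},\qquad U_i=P_i^\circ.$$
Each $P_{i,k}$ is convex and $O(\sigma_k)$-Lipschitz, so $U_i$ is $\lambda$-Lipschitz for small $\zeta$. With $e_j=10\|p_j\|+10\|p_{j-1}\|\lesssim r_j$, we have
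$$\big|P_{i,j}-P_{i,j-1}-\sigma_j(x-s_j)\big|\le\sigma_j\big(20\|y\|+e_j\big).\tag{10}$$
Here $e_1=0$. For $2\le j\le M+1$, (P2) gives $s_j-s_{j-1}\gtrsim r_j/\zeta$, so $s_j-s_{j-1}\ge e_j$ for small $\zeta$. If $x+20\|y\|\le s_1$, it follows that $P_{i,j}\le P_{i,j-1}$ for all $j$. Then $P_i(x,y)=P_{i,0}=0$, which is the minimum of $P_i$. By (M1), this proves (i).

Next, consider any point whose $y$-component is within $7r_k$ of a value of $Y^\pm$ on stage $k$. By (P3) and (10), there is a constant $2\le H\lesssim1$ such that, at this point:

- if $x\ge s_k+Hr_k/2$, then $P_{i,j}\le P_{i,k}$ for all $j<k$;
- if $x\le s_{k+1}-Hr_k/2$, then $P_{i,j}\le P_{i,k}$ for all $j>k$.

For $j\ge k+2$, the second claim uses $s_j-x\ge e_j+(s_{k+1}-x)$.

Now let $x$ lie in stage $k$ and let $\|y-Y^\pm(x)\|\le6r_k$. For $j\ge k+2$, we have $s_j-x\ge s_j-s_{j-1}\gtrsim r_j/\zeta$, so (10) gives $P_{i,j}\le P_{i,j-1}$ for small $\zeta$. The maximum is thus attained at an index at most $k+1$, and (M1) yields
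$$\|\nabla U_i(x,y)\|\lesssim\sigma_k.\tag{11}$$

Suppose further that $s_k+Hr_k\le x\le s_{k+1}-Hr_k$. By the two claims, $P_i=P_{i,k}$ on the ball of radius $r_k$ around $(x,y)$. If also $\|y-Y^\pm(x)\|\le c_0r_k$, then (P4) shows that the term with sign $\pm$ attains the inner maximum on the ball of radius $c_0r_k$. The gradient of this affine piece has norm $O(\zeta r_k)<c_0r_k$. By (M2),
$$\nabla(-x+U_i)(x,y)=(-v_k,\ \sigma_kg_i^{k,\pm}).\tag{12}$$

For $k=M+1$ the tuples vanish, so (12) needs only $\|y-Y^\pm(x)\|\le6r_k$. This proves (iii) with $s_{\rm end}=s_{M+1}+Hr_M$. The bound on $s_{\rm end}$ follows from (9) once $\zeta$ is fixed.

**Step 4: GD follows the curves.** Take $\eta=\zeta$. Let $k(t)$ be the stage of $x_t$, and let $E_t=\|y_t-Y^\pm(x_t)\|$, so that $E_0\le\zeta r_0$. We show by induction that $E_t\le c_0r_{k(t)}$. Bounded stages have length $\gtrsim1/\zeta$, so by (6) each step crosses at most one stage boundary.

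Assume the claim up to time $t_1$. Let $t\le t_1$ and $k=k(t)$. Call step $t$ *regular* if
$$s_k+Hr_k\le x_t\le s_{k+1}-Hr_k-2\gamma.$$
For a regular step, (12) and (7) give $E_{t+1}=E_t$. For any other step, (11), (5) and (P3) give $E_{t+1}\le E_t+O(\gamma\sigma_k)$.

By (6), stage $k$ contains $O(1+r_k/\gamma)$ irregular steps. Together they contribute $O(\gamma\sigma_k+r_k\sigma_k)=O(\zeta r_k)$. Summing over the stages with (P1), we get $E_{t_1+1}\lesssim\zeta r_{k(t_1)}$. For small $\zeta$ this closes the induction. Since $c_0r_k\le\delta_1/10$, statement (ii) follows. ∎

### B.4 A seed for the amplifier

Put
$$c_1=\frac1{120A_0},\qquad\tau_1=c_1\alpha\gamma T,\qquad\Lambda=\frac{\gamma T}{40}.$$
In this subsection assume $\tau_1\ge1$, so that $\Lambda\ge6\tau_1\ge6$. Every run from the origin that obeys (6) has $\|y_t\|\le x_t/100$ and $x_T\ge20\Lambda$.

Fix a unit vector $\mathbf e\in\mathbb R^2$, and let
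$$W=\big(\lambda\max\{0,\ \Lambda-x-\langle\mathbf e,y\rangle\}\big)^\circ.$$
Its gradient always lies on the segment from $0$ to $-\lambda(1,\mathbf e)$. Along any such run, $\nabla W=-\lambda(1,\mathbf e)$ while $x_t\le\Lambda/2$. Both $W$ and $\nabla W$ vanish once $x_t\ge2\Lambda$.

For $q\in[0,1]^n$, let $a(q)$ be the final value $y_T$ of the run with local losses $-x+q_iW$. In this run, $y_t$ stops moving at the first iterate with $x_t\ge2\Lambda$. That iterate has $x_t\le3\Lambda$, so $\|a(q)\|\le0.03\Lambda$.

If $q=p\mathbf 1$, all inputs agree and the run is plain GD. At least $\Lambda/(4\gamma)$ steps start at $x_t\le\Lambda/2$, and at most $5\Lambda/\gamma$ start at $x_t<2\Lambda$. Hence
$$p\lambda\Lambda/4\le\|a(p\mathbf 1)\|\le5p\lambda\Lambda.\tag{13}$$

Let $a^\pm$ be two values of $a(\cdot)$ at distance $\delta_0>0$, and suppose that
$$\delta_0<\delta_1\le\tau_1,\qquad\ln(\delta_1/\delta_0)\le\tau_1.\tag{14}$$
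Apply Lemma B.2 with $s_1=5\Lambda$. Then $s_{\rm end}\le5\Lambda+3A_0\tau_1/\alpha=6\Lambda$.

Consider the run with local losses $-x+q_iW+U_i$. While $x_t<2\Lambda$, we have $x_t+20\|y_t-a\|\le3\Lambda$, so $\nabla U_i=0$ by Lemma B.2(i). Afterwards $\nabla W=0$. Lemma B.2(ii) therefore gives
$$\|a(q)-a^\pm\|\le\eta\delta_0\quad\Longrightarrow\quad\|y_t-b^\pm\|\le\delta_1/10\ \text{ whenever }x_t\ge6\Lambda.\tag{15}$$

### B.5 Proof of Theorem 3.4

We exhibit two assignments of data to all $n$ workers that differ in one sample and satisfy
$$\|\theta_T-\theta_T'\|\gtrsim\gamma T\min\Big\{\alpha,\frac{e^{\tau_1}}{nm}\Big\}.$$
This suffices. Declare any $f$ unchanged workers poisoned, and add a test point whose loss is linear, with unit gradient along $\theta_T-\theta_T'$. Then undo the normalization.

*Case $\tau_1<1$.* Let ordinary samples have loss $0$, and marked samples have loss $\langle\mathbf e,y\rangle$. In assignment $k\in\{0,\dots,n\}$, workers $1,\dots,k$ each hold one marked sample, and all other samples are ordinary. As $k$ goes from $0$ to $n$, the output of $F$ goes from $0$ to $(0,\mathbf e/m)$. So two consecutive assignments have $\|\theta_T-\theta_T'\|\ge\gamma T/(nm)$.

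*Case $\tau_1\ge1$.* Let $q^{(k)}=\frac1m\mathbf 1_{[k]}$. We have $a(q^{(0)})=0$, and $\|a(q^{(n)})\|\ge\lambda\Lambda/(4m)$ by (13). So for some $k$, the points $a^-=a(q^{(k-1)})$ and $a^+=a(q^{(k)})$ are at distance
$$\delta_0\ge\frac{\lambda\Lambda}{4nm}\gtrsim\frac{\gamma T}{nm}.$$
Let $\delta_1=\min\{\tau_1,\delta_0e^{\tau_1}\}$. If $\delta_1\le\delta_0$, set $U_i=0$. Otherwise (14) holds, and we take the functions $U_i$ of B.4.

An ordinary sample of worker $i$ now has loss $-x+U_i$, and a marked one has loss $-x+U_i+W$. Compare assignments $k-1$ and $k$. Their outputs are at distance at least $\delta_0\ge\delta_1$ in the first subcase, and at least $0.8\,\delta_1$ in the second, by (15). ∎

## C. Deferred Proof of Theorem 4.1

We keep the notation of Appendix B. For large $A$, the hypotheses imply $\tau_1\ge1$. A sample of worker $i$ is a pair $(i,\chi)$ with $\chi\sim\operatorname{Bernoulli}(p)$. Its loss is
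$$\ell(\theta;i,\chi)=-x+\chi W+U_i+V_\chi,$$
where $p$, $U_i$ and $V_\chi$ are chosen below. For now all $n$ workers draw their data in this way. Let $q_i$ be the mean of the $m$ bits of worker $i$.

**Step 1: concentration.** Let $S=[n-f]$ and
$$\xi=A_1\sqrt{\frac{f+\ln n}{nm}},\qquad Z=\frac m{n-f}\sum_{i\in S}(q_i-p)^2.$$
Let $\mathcal G_p$ be the event that $|\bar q_S-p|\le\xi/2$ and $Z\le A_1^2/(4K)$. By Hoeffding's inequality, the first condition fails with probability at most $2n^{-A_1^2/4}$. We have $\mathbb EZ\le1$, and $\operatorname{Var}Z\le2/n$ because $\mathbb E[m^2(q_i-p)^4]\le1$. By Chebyshev's inequality, we can fix $A_1\lesssim1$ so that, for every $p$,
$$\mathbb P_p(\mathcal G_p^c)\le c_1/n\le c_1\alpha.$$
On $\mathcal G_p$, robustness gives, for all $v,w\in\mathbb R^3$,
$$\big\|F\big((v+q_iw)_i\big)-(v+pw)\big\|\le\Big(\frac\xi2+\sqrt{\frac{K\alpha Z}m}\Big)\|w\|\le\xi\|w\|.\tag{16}$$

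**Step 2: two nearby values of $p$.** The gradient step of $-x+pW$ is nonexpansive, and $\|\nabla W\|\le\sqrt2\lambda$. With (16), this yields
$$\|a(q)-a(p\mathbf 1)\|\le60\lambda\Lambda\xi\ \text{ on }\mathcal G_p,\qquad\|a(p\mathbf 1)-a(p'\mathbf 1)\|\le60\lambda\Lambda|p-p'|.\tag{17}$$
By (13), $\|a(0.5\cdot\mathbf 1)-a(0.01\cdot\mathbf 1)\|\ge0.075\lambda\Lambda$.

The hypothesis on $m$ gives $\xi\le A_1\alpha/\sqrt A$. For large $A$, we can therefore cut $[0.01,0.5]$ into equal intervals of length $\omega$, with
$$420\xi/\eta\le\omega\le840\xi/\eta\le c_1\alpha.$$
For one of these intervals $[p_-,p_+]$, the points $a^\pm=a(p_\pm\mathbf 1)$ are at distance $\delta_0\ge\lambda\Lambda\omega/7$. By (17), $\|a(q)-a^\pm\|\le\eta\delta_0$ on $\mathcal G_{p_\pm}$.

Set $\delta_1=\tau_1$. By (17), $\delta_0\le60\lambda\Lambda\omega<\delta_1$. Also $\delta_1/\delta_0\lesssim\alpha/\xi\lesssim\sqrt m$. So the hypothesis on $T$ implies (14) for large $A$. We take $U_i$ and $b^\pm$ as in B.4. Applying (15) to $q=p_-\mathbf 1$, at an iterate with $6\Lambda\le x_t\le7\Lambda$, shows that $\|b^-\|\le\Lambda$.

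**Step 3: reading out the displacement.** Let $w$ be the unit vector along $b^--b^+$, and define
$$\psi(y)=\langle w,y-b^-\rangle,\qquad V_\chi=\big(\lambda\max\{0,\ x-10\Lambda+(\chi-p_-)\psi(y)\}\big)^\circ.$$
The full loss is convex and 3-smooth, and equals $-x$ plus a $5\lambda$-Lipschitz function. Every run thus obeys (6), and $|\psi(y_t)|\le\Lambda+x_t/100$. Hence $\nabla V_\chi=0$ while $x_t\le8\Lambda$, and (M2) applies to $V_\chi$ at time $T$. For every dataset,
$$\ell(\theta_T;i,1)-\ell(\theta_T;i,0)=\lambda\psi(y_T)+\text{const},\qquad|\psi(y_T)|\le\gamma T/20.\tag{18}$$

We claim that $\|y_T-b^\pm\|\le\delta_1/5$ on $\mathcal G_{p_\pm}$. By (15), the first iterate with $x_t\ge6\Lambda$ has $\|y_t-b^\pm\|\le\delta_1/10$. As long as this distance stays at most $\delta_1/5$, Lemma B.2(iii) applies and $|\psi(y_t)|\le3\delta_1$. The later steps fall into three groups.

- If $x_t\le10\Lambda-4\delta_1$, all inputs agree and $y_t$ does not move.
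- At most $17\delta_1/\gamma$ steps have $|x_t-10\Lambda|<4\delta_1$. By (5), each moves $y_t$ by at most $\sqrt2B\lambda\gamma\le\gamma/700$. Their total is at most $\delta_1/40$.
- If $x_t\ge10\Lambda+4\delta_1$, then (M2) applies, since $\delta_1\ge1$. The inputs have a common $x$-component, and $y$-components $\lambda(q_i-p_-)w$. By (16), these steps move $y_t$ by at most $\lambda(\omega+\xi)\gamma T\le\delta_1/500$ in total.

The total movement is less than $\delta_1/10$, which proves the claim by induction.

Let $h(p)=\mathbb E_p\,\psi(y_T)$. We have $\psi(y_T)\ge-\delta_1/5$ on $\mathcal G_{p_-}$, and $\psi(y_T)\le-4\delta_1/5$ on $\mathcal G_{p_+}$. Each complementary event has probability at most $c_1\alpha\le1/240$. By (18), it contributes at most $\delta_1/20$ in absolute value. Hence
$$h(p_-)-h(p_+)\ge\delta_1/3.$$

**Step 4: from sensitivity in $p$ to generalization error.** The function $h$ is a polynomial. By the mean value theorem, some $p\in[p_-,p_+]$ has $-h'(p)\ge\delta_1/(3\omega)$. Fix this $p$. Differentiating the Bernoulli product measure gives
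$$p(1-p)\,h'(p)=m\sum_{i=1}^n\mathbb E_p\big[(q_i-p)\,\psi(y_T)\big].$$
By (18), the generalization error of worker $i$ is
$$G_i:=\mathbb E_p\big[R_i(\theta_T)-\widehat R_i(\theta_T)\big]=\lambda\,\mathbb E_p\big[(p-q_i)\,\psi(y_T)\big].$$
Since $p\in[0.01,0.5]$ and $\omega\lesssim\xi$,
$$\frac1n\sum_{i=1}^nG_i\ge\frac{\lambda\,p(1-p)\,\delta_1}{3nm\,\omega}\gtrsim\frac{\alpha\gamma T}{\sqrt{(f+\ln n)\,nm}}.$$

Let $\mathcal H$ consist of the $n-f$ workers with the largest $G_i$. Their average satisfies the same bound. This average is an expectation over the datasets of the other $f$ workers, which are independent of the honest data. So some fixed choice of these datasets attains the bound, and we take them as the poisoned datasets. Undoing the normalization completes the proof. ∎
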